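# Benign Overfitting of Prior SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prior SVM regularizes a classifier towards a prior vector instead of the origin. This paper asks whether the prior alone can prevent overfitting: can the posterior be trained with $C=\infty$, fit every noisy label, and still converge to the Bayes error in a fixed dimension? For Matérn kernels, whose feature space is the Sobolev space of order $s$, we show that this is possible if and only if $s\le1$. In that range the expectation prior suffices. With the Laplace kernel of fixed width on the line, the prior SVM is consistent for every input density, although neither its prior nor the hard margin SVM is. For $s>1$, which includes every Matérn kernel in two or more dimensions, the expected excess error stays above a constant for every prior, even one chosen with full knowledge of the distribution. The positive results come from a maximum principle, and they extend to kernels in any dimension that have the same eigenvalue decay as the Matérn kernels.

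**Keywords:** prior SVM, expectation prior, benign overfitting, maximum principle, classification

## 1. Introduction

Support vector machines (SVMs) cope with label noise through the parameter $C$, which limits the influence of each training example (Vapnik, 1998). The prior SVM of Parrado-Hernández et al. (2012) adds a second mechanism. It first learns a prior vector and then searches for a posterior classifier close to it. Those authors obtained tighter PAC-Bayes bounds by giving each stage its own $C$, and suggested in their Section 5.2.2 that a posterior guided by a prior may tolerate a larger value without overfitting. They also proposed the expectation prior $\mathbb E[y\phi(x)]$, which they used for bounds but not for training.

This paper examines the limit of their suggestion. We ask whether some prior allows the posterior to take $C=\infty$, so that it fits all its labels, and to remain consistent. Such behaviour is known as benign overfitting (Bartlett et al., 2020).

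In fixed dimension the known results for standard kernels are negative. Minimum norm interpolation is inconsistent for Laplace and other Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023). In a range of smoothness orders, so is any interpolant whose norm is within a constant factor of the minimum (Haas et al., 2023; Karhadkar et al., 2026). These results concern regression, and they do not cover an arbitrary prior, which removes all control on the norm. Consistent interpolation has been obtained with singular smoothing kernels (Belkin et al., 2019) and with kernels containing a spike that narrows as the sample grows (Haas et al., 2023). In least squares interpolation a prior shifts the bias and leaves the variance unchanged. Classification can be more forgiving (Muthukumar et al., 2021), and we find that here the prior can change the outcome.

Section 2 fixes the notation. Section 3.1 shows that the original prior SVM, with a very small $C$ for the prior and $C=\infty$ for the posterior, is consistent with the Laplace kernel on the line, and determines how the data must be split. Section 3.2 treats the expectation prior for all Matérn kernels of order $s\le1$ and for dyadic kernels in every dimension. Section 3.3 gives a computable bound on the error of these classifiers that converges to the Bayes error. The tools in this part come from Dirichlet forms and obstacle problems (Fukushima et al., 2011; Kinderlehrer and Stampacchia, 1980).

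Section 4 contains the converse, which is the main technical result: when $s>1$ no prior works. Maximum principles are known to fail for higher order operators (see Abatangelo et al., 2018), but this does not exclude a specially designed prior. We exclude it through a local obstruction that holds for all priors and all configurations of the remaining data. To the best of our knowledge both halves of the dichotomy are new. Section 5 states the conclusions and the cases left open.

## 2. The Interpolating Prior SVM

Let $\mathcal D$ be a distribution of examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ whose inputs have a density $p$, and put $g(x)=p(x)\,\mathbb E[y\mid x]$. The two labels have densities $(p\pm g)/2$. We identify weight vectors with functions $f(x)=\langle f,\phi(x)\rangle$ in the feature space $H$ of a kernel $\kappa$, and we use no offset. With $\operatorname{sign}0=1$, the true error $R(f)$ of $\operatorname{sign}f$ and the Bayes error $R^*$ satisfy

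$$R(f)-R^*=\int|g(x)|\,I\big(\operatorname{sign}f(x)\ne\operatorname{sign}g(x)\big)\,dx. \tag{1}$$

A sequence of classifiers $f_n$ is *consistent* if $\mathbb ER(f_n)\to R^*$.

**Definition 1 (Interpolating posterior)** *Given a prior $f_0\in H$ and $n$ examples, the interpolating posterior is*

$$f_n=\arg\min\Big\{\tfrac12\|f-f_0\|^2:\ y_if(x_i)\ge1,\ i=1,\dots,n\Big\}. \tag{2}$$

All our kernels are strictly positive definite, and the inputs are almost surely distinct. Hence (2) is feasible and has unique dual variables:

$$f_n=f_0+\sum_i\alpha_iy_i\phi(x_i),\qquad\alpha_i\ge0,\qquad y_if_n(x_i)=1\ \text{ if }\alpha_i>0. \tag{3}$$

The *support vectors* are the examples with $\alpha_i>0$. An example fails to be a support vector exactly when the posterior trained without it already satisfies its constraint.

The prior SVM splits a sample $S$ of size $m$ into a set $T$ of $r$ examples and the remaining $n=m-r$. It takes $f_0=\eta\mathbf w_r$, where $\eta>0$ and $\mathbf w_r$ is the normalized SVM trained on $T$. The expectation prior is $f_0=\eta\mathbf w_p$, where $\mathbf w_p=\mathbb E[y\phi(x)]=\int g(t)\phi(t)\,dt$.

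**Definition 2 (Matérn kernels)** *Let $\nu>0$ and $s=\nu+d/2$. The Matérn kernel of order $s$ and width $\sigma$ is the reproducing kernel of the norm*

$$\|f\|^2=(2\pi)^{-d}\int(\lambda^2+|\xi|^2)^s\,|\hat f(\xi)|^2\,d\xi,\qquad\lambda=1/\sigma. \tag{4}$$

Multiplying the norm by a constant does not change (2). The case $\nu=1/2$ is the Laplace kernel, and $s\le1$ means $d=1$ and $\nu\le1/2$.

With the expectation prior, the objective in (2) is $\frac12\|f\|^2-\eta\int gf$ up to a constant. This is the energy of an elastic surface under a load $\eta g$. The load has the sign of the Bayes label even where $\mathbf w_p$ itself misclassifies, and mislabelled examples pin the surface down. A loaded string rises at once on both sides of every pin, whereas a stiffer surface need not. The next two sections make this picture precise.

## 3. Consistent Interpolation with a Prior

This section presents the positive results. We begin with priors learnt from separate data and then turn to the expectation prior.

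### 3.1 Priors Based on a Separate Set of Examples

Here $d=1$ and $\kappa(x,x')=e^{-|x-x'|}$, so that $\|f\|^2=\frac12\int(f^2+f'^2)$. For $a<x<b$ define

$$h(t)=\frac{\sinh(t-a)}{\sinh(x-a)}\ \text{ on }[a,x],\qquad h(t)=\frac{\sinh(b-t)}{\sinh(b-x)}\ \text{ on }[x,b],$$

with $h=0$ elsewhere, and let $\omega=2/(\coth(x-a)+\coth(b-x))$. If $a$ and $b$ are at distance at least $w$ from $x$, then

$$\omega\ge\tanh w,\qquad\int h(t)\,dt\ge2\tanh(w/2). \tag{5}$$

**Lemma 3 (Local averaging)** *Let $f_0=\int\phi\,d\mu$ for a finite signed measure $\mu$. If $(a,b)$ contains no support vector, then*

$$f_n(x)=Af_n(a)+Bf_n(b)+\omega\int h\,d\mu,\qquad A,B>0,\quad A+B\le1. \tag{6}$$

*In particular, suppose that $x$ is not one of the $n$ inputs, and that $a$ and $b$ are the nearest of them on each side that are positive examples or support vectors. Then*

$$f_n(x)\ge-1+\omega\int h\,d\mu. \tag{7}$$

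**Proof** By (3), $\langle f_n,h\rangle=\int h\,d\mu$. Since $h''=h$ on both pieces, integration by parts gives

$$\langle f_n,h\rangle=\frac{f_n(x)}{\omega}-\frac{f_n(a)}{2\sinh(x-a)}-\frac{f_n(b)}{2\sinh(b-x)}.$$

This is (6), because $1/\sinh\le\coth$. For (7), note that $f_n\ge-1$ at positive examples and at support vectors. ■

The posterior therefore responds to the labels stored in the prior through a window of length about $1/n$, although the width of the kernel never changes.

**Theorem 4 (Prior SVM with the Laplace kernel)** *Let $p$ be any density on $\mathbb R$, and let $n\to\infty$.*

*(a) Let $f_0=\eta\mathbf w_r$, where $\mathbf w_r$ is trained with $C\le1/r$. If $n/m\to0$ and $\eta/n^2\to\infty$, then $f_n$ is consistent.*

*(b) Let $f_0$ be any vector in the span of $\phi(T)$, possibly depending on all of $S$. If $n/m\ge\theta>0$, then*

$$\liminf\,\mathbb ER(f_n)-R^*\ge\theta^2\int|g(x)|\min_y\Pr(y\mid x)^2\,dx.$$

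**Proof** Fix a Lebesgue point $x$ of $p$ and $g$ with $g(x)>0$. The case $g(x)<0$ is symmetric.

(a) All margins of $C\sum_Ty_l\phi(x_l)$ are at most one, so this vector satisfies the optimality conditions of the SVM on $T$ (see also van Rooyen et al., 2015). The average $r^{-1}\sum_Ty_l\phi(x_l)$ has norm at most one. Hence $f_0=\int\phi\,d\mu$ with $\mu=\eta'r^{-1}\sum_Ty_l\delta_{x_l}$ for some $\eta'\ge\eta$.

Given $\epsilon>0$, choose $M$ so that, for large $n$, the examples of $S\setminus T$ have the following properties with probability at least $1-\epsilon$:

- there is a positive example within $M/n$ on each side of $x$;
- there is no example within $1/(Mn)$ of $x$;
- there are at most $M^2$ examples within $M/n$ of $x$.

Condition on such examples. There are at most $M^4$ candidates for the pair $(a,b)$ in (7). For each of them, (5) shows that the average $r^{-1}\sum_Ty_lh(x_l)$ has mean

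$$\int hg\ \ge\ g(x)\int h-\int_{|t-x|\le M/n}|g(t)-g(x)|\,dt\ \ge\ (1-o(1))\frac{g(x)}{Mn}.$$

Its variance is $O(1/(nr))=o(1/n^2)$. By Chebyshev's inequality, all these averages exceed $g(x)/(2Mn)$ with probability tending to one. In that event

$$f_n(x)\ge-1+\eta\tanh\Big(\frac1{Mn}\Big)\frac{g(x)}{2Mn}\longrightarrow\infty.$$

Thus $\Pr(f_n(x)\ge2)\to1$, and dominated convergence in (1) gives consistency.

(b) Let $a$ and $b$ be the neighbours of $x$ in $S$. If both are negative examples of $S\setminus T$, then $\int h\,d\mu=0$, and (6) gives $f_n(x)<0$. Since $x$ is a Lebesgue point with $p(x)>0$, the two labels converge in law to independent draws from $\Pr(\cdot\mid x)$. Independently of their labels, both examples lie outside $T$ with probability $n(n-1)/(m(m-1))$. Fatou's lemma in (1) finishes the proof. ■

Note that part (b) includes the ordinary hard margin SVM, for which $r=0$. The prior in part (a) is a Parzen classifier of fixed width, which is also inconsistent in general. Consistency arises from composing the two.

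Part (b) forces most of the data into the prior because $\mu$ is discrete. With a continuous $\mu$ the posterior can interpolate the whole sample and inherit the rate of another classifier.

**Corollary 5 (The price of interpolation)** *Let $p\le\bar p$ be supported on $[0,1]$. With probability at least $1-\delta$ the following holds for all $K$ and all classifiers $c$ that are constant on each of $K$ intervals partitioning $[0,1]$. If $f_0=\eta\int_0^1c(t)\phi(t)\,dt$ with $\eta\ge2n^4$, then*

$$R(f_n)\le R(c)+\frac{2K\ln\frac{n+1}{\delta}+2\bar p}{n}.$$

**Proof** Suppose that $x$ lies between two examples with label $c(x)$ in its own interval, and is at distance at least $n^{-2}$ from every example. Then (5) and (7) give

$$c(x)f_n(x)\ge-1+2\eta\tanh(n^{-2})\tanh(n^{-2}/2)>0.$$

The points within $n^{-2}$ of an example have probability at most $2\bar p/n$. The other excluded points form at most $2K$ intervals, each containing no example with the label that $c$ assigns to it.

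Order the pairs $(x,y)$ first by label and then by input, and map them to the uniform distribution on $[0,1]$. The largest spacing of $n$ uniform points exceeds $\epsilon$ with probability at most $(n+1)e^{-n\epsilon}$. Hence, with probability at least $1-\delta$, the event $y=c(x)$ has mass at most $n^{-1}\ln\frac{n+1}\delta$ on each excluded interval. Adding these contributions proves the bound. ■

### 3.2 The Expectation Prior

We now replace the explicit formula (6) by a maximum principle. Besides the Matérn kernels with $s\le1$, the argument covers the *dyadic kernel* on $\Omega=[0,1)^d$,

$$\kappa(x,x')=\sum_{j\ge0}4^{-\nu j}\,I\big(x,x'\text{ lie in the same dyadic cube of side }2^{-j}\big).$$

Here $d$ and $\nu>0$ are arbitrary, and we again write $s=\nu+d/2$.

**Lemma 6 (Truncations and bumps)** *The Matérn kernels with $s\le1$ and the dyadic kernels have the following properties, with a constant $c$ depending on the kernel.*

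*(i) If $f\in H$ and $t\ge0$, then $\psi=(f-t)_+$ belongs to $H$ and $\langle f,\psi\rangle\ge\|\psi\|^2$.*

*(ii) For $x\in\Omega$ and $0<w\le1$ there is a function $b_{x,w}\in H$ with values in $[0,1]$, equal to one at $x$ and to zero at distance $w$ or more from $x$, such that $|\langle b_{x,w},\psi\rangle|\le cw^{-2s}\int|\psi|$ for all $\psi\in H$. In particular $\|b_{x,w}\|=O(w^{-\nu})$.*

**Proof** Property (i) holds whenever $\|f\|^2$ is a nonnegative mixture of terms $f(x)^2$, $(f(x)-f(x'))^2$ and $f'(x)^2$, because it holds for each term. The Matérn norm has this form for $s=1$. For $s<1$ the form follows from Plancherel's theorem and

$$(\lambda^2+\xi^2)^s=\lambda^{2s}+\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-\tau\xi^2})\,e^{-\tau\lambda^2}\tau^{-1-s}\,d\tau,$$

since $1-e^{-\tau\xi^2}$ is a Gaussian average of $1-\cos\xi z$. For (ii), dilate a fixed smooth bump and use $\int(\lambda^2+\xi^2)^s|\hat b_{x,w}|=O(w^{-2s})$.

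For the dyadic kernel, let $E_j$ average over the cubes of side $2^{-j}$, with $E_{-1}=0$. The integral operator of $\kappa$ is $\sum_j4^{-sj}E_j$, and its Haar expansion gives

$$\frac{\|f\|^2}{1-4^{-s}}=\sum_{j\ge0}4^{sj}\|(E_j-E_{j-1})f\|_2^2=\|f\|_2^2+(4^s-1)\sum_{j\ge0}4^{sj}\|f-E_jf\|_2^2.$$

The last expression is a mixture of the required form, which proves (i). For (ii), take the indicator of the largest dyadic cube that contains $x$ and has diameter less than $w$. If its side is $2^{-k}$, then its Haar components vanish beyond level $k$ and are bounded by one. The first expression gives $|\langle b_{x,w},\psi\rangle|\le4^{sk}\int|\psi|$. ■

**Theorem 7 (Consistency with the expectation prior)** *Fix a kernel from Lemma 6. Let $p$ be bounded and vanish outside $\Omega$. Suppose that, almost everywhere in $\Omega$, $g$ is continuous and $|g|<p$. Let $f_0=\eta\int\tilde g(t)\phi(t)\,dt$, where either*

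- *$\tilde g=g$, so that $f_0=\eta\mathbf w_p$, or*
- *$\tilde g$ is the histogram estimate of $g$ computed from the same $n$ examples, on a regular grid with order $n^{1/3}$ cells.*

*If $\eta/n^{6s/d}\to\infty$, then $f_n$ is consistent.*

**Proof** Fix an interior continuity point $x$ of $g$ with $g(x)>0$. There are $\gamma,w_0\in(0,1]$ such that $\tilde g\ge\gamma$ on the ball $B$ of radius $w_0$ around $x$, with probability tending to one. For the histogram this follows from Hoeffding's inequality. In both cases $\int|\tilde g|\le1$. Put $w=n^{-3/d}$. With probability $1-O(1/n)$, the points $x,x_1,\dots,x_n$ are more than $w$ apart. We work on these events.

First we show that $\|f_n\|/\eta\to0$ in probability. The function $u=\sum_iy_ib_{x_i,w}$ is feasible for (2), and $\|u\|=O(nw^{-\nu})=o(\eta)$. Since $\|f_0\|=O(\eta)$, the inequality $\|f_n-f_0\|\le\|u-f_0\|$ gives

$$\|f_n\|^2\le2\eta\int\tilde gf_n+o(\eta^2).$$

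Each fixed dyadic cube eventually contains examples of both labels. Hence there are $\epsilon_n\to0$ in probability such that, for every $z\in\Omega$, $\phi(z)$ is within $\epsilon_n$ of a positive and of a negative example. The constraints then imply $|f_n|\le\epsilon_n\|f_n\|$ on $\Omega$. Thus $\|f_n\|^2\le2\eta\epsilon_n\|f_n\|+o(\eta^2)$, which proves the claim.

Now let $t=1+\sup|f_n|$, so that $t/\eta\to0$ in probability. Define

$$b=(t-1)\,b_{x,w_0}+3\,b_{x,w},\qquad\psi=(b-f_n-t)_+.$$

The function $\psi$ vanishes outside $B$. It also vanishes at every support vector, where $b\le t-1$ and $f_n\ge-1$. By (3) and Lemma 6,

$$\|\psi\|^2\le\langle b-f_n,\psi\rangle\le\big(ctw_0^{-2s}+3cw^{-2s}-\eta\gamma\big)\int\psi.$$

The bracket is negative with probability tending to one. In that event $\psi=0$, so $f_n(x)\ge b(x)-t=2$. Points with $g(x)<0$ are symmetric, and (1) gives consistency. ■

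### 3.3 A Bound That Converges to the Bayes Error

These classifiers have zero training error, yet their true error can be bounded sharply from the sample. The set of support vectors is unchanged by deleting other examples, so it is a stable compression. For such a compression, of observed size $k$, Campi and Garatti (2023, Theorem 4 and Proposition 8) prove that with probability at least $1-\delta$ a new example changes it with probability at most

$$\varepsilon(k)=\frac kn+\frac{2\sqrt{k+1}}{n}\Big(\sqrt{\ln(k+1)}+4+\sqrt{\ln\tfrac1\delta}\Big)+\frac{\ln\frac1\delta}{n}.$$

A misclassified example changes the support vectors. Hence $R(f_n)\le\varepsilon(k)$ with the same confidence, for any prior independent of the $n$ examples.

**Corollary 8 (Asymptotically exact bound)** *Assume the conditions of Theorem 4(a), or those of Theorem 7 with $\tilde g=g$, and let $\Pr(g(x)=0)=0$. Then, for fixed $\delta$, both $k/n$ and $\varepsilon(k)$ converge to $R^*$ in probability.*

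**Proof** The proofs above show that the posterior trained without example $i$ satisfies $f(x_i)\operatorname{sign}g(x_i)\ge2$ with probability tending to one. In that event, example $i$ is a support vector exactly when $y_i\ne\operatorname{sign}g(x_i)$. Averaging over $i$ and applying the law of large numbers gives the result. ■

## 4. No Prior Suffices for Higher Order Kernels

The previous section produced posteriors in which almost every mislabelled example is a support vector. Consistency requires this, because a mislabelled example that is not a support vector marks a point where the other data already give the wrong sign. We now show that for $s>1$ the requirement cannot be met.

### 4.1 A Local Obstruction

In this subsection the norm is (4) with $0<\lambda\le1$, and $B_t$ is the open ball of radius $t$ at the origin. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d$ and $\nu$, and in particular not on $\lambda$. Fix $0<\beta<\min(\nu,1)$, with $\beta>1/2$ if $\nu>1/2$. Fix also a smooth function $\chi$, supported in $B_3$ and equal to one on $B_2$. The following two estimates are proved in Appendix A.

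**Lemma 9 (Anchors)** *There are finitely many disjoint balls in $B_4\setminus B_3$, called anchor cells, such that every $u\in H$ with a zero in each of them satisfies*

$$|u(x)|\lesssim\|u\|,\qquad|u(x)-u(x')|\lesssim|x-x'|^\beta\|u\|\qquad(x,x'\in B_1).$$

**Lemma 10 (A ring and its centre)** *Let $d\ge2$ and $\nu\le1/2$. There are distinct unit vectors $e_1,\dots,e_L$ with sum zero such that the following holds for small $\epsilon$. Let $|x|\le1/2$ and $|a_l-x-\epsilon e_l|\le\epsilon^2$, and put $\zeta=\phi(x)-\frac1L\sum_l\phi(a_l)$. Then $\zeta\gtrsim\epsilon^{2\nu}$ at each of $x,a_1,\dots,a_L$, and $\|(1-\chi)\zeta\|\lesssim\epsilon^2$.*

**Proposition 11 (Local obstruction)** *Let $s>1$. There are an integer $N$ and finitely many disjoint balls in $B_1$, called probe cells, which depend only on $d$ and $\nu$ and have the following property.*

*Take any prior $f_0$ and any finite set of examples with distinct inputs outside $B_4$. Let $Z$ consist of one point from each anchor cell, and $V$ of one point from each probe cell. Then there is $A\subset V$ with $|A|=N$ such that, when $Z\cup A$ is added with negative labels, some added example is not a support vector.*

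**Proof** The integer $N$ and the probe cells are specified in the two cases below. Suppose that all the added examples are support vectors for every $N$-subset $A$.

For any $A\subset V$, let $F_A$ be the function closest to $f_0$ that satisfies the outside constraints and *equals* $-1$ on $Z\cup A$. Put $J(A)=\frac12\|F_A-f_0\|^2$. The difference of two such functions vanishes on $Z$, so Lemma 9 applies to it.

When $|A|=N$, our supposition implies that $F_A$ is the interpolating posterior. Denote its dual variables on $A$ by $\alpha_v>0$ and their sum by $q_A$. If $b\in H$ vanishes outside $B_3$ and on a set $A'\subset V$, then

$$\langle F_{A'}-F_A,b\rangle=\sum_{v\in A}\alpha_vb(v). \tag{8}$$

Indeed, adding a multiple of $b$ preserves the constraints defining $F_{A'}$, so $\langle F_{A'}-f_0,b\rangle=0$, and (3) applies to $F_A$.

For $A'\subset A$ and $u=F_{A'}-F_A$ we also have

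$$\tfrac12\|u\|^2\le J(A)-J(A')\le\sum_{v\in A}\alpha_vu(v)-\tfrac12\|u\|^2. \tag{9}$$

The left inequality holds because $F_{A'}$ is the projection of $f_0$ onto a convex set containing $F_A$. For the right one, write $J(A')-J(A)=\frac12\|u\|^2+\langle F_A-f_0,u\rangle$ and insert (3). The anchors contribute zero, and each outside support vector contributes $\alpha_iy_iu(x_i)\ge0$.

*Case $\nu>1/2$.* Take $N=3$, a unit vector $e$ and a large integer $M$. The probe cells have radius $1/(4M)$ and centres $(j/M-1/2)e$, so $V=\{v_0,\dots,v_M\}$. Call a triple *tight* if it contains two consecutive points. Let $q>0$ be the largest $q_A$ over tight triples.

Suppose $A'$ is obtained from a tight triple $A$ by deleting one of two consecutive points, say $v$. Then $u$ vanishes on $A'$, and Lemma 9 gives $|u(v)|\lesssim M^{-\beta}\|u\|$. Maximizing the right side of (9) over $\|u\|$ gives

$$0\le J(A)-J(A')\lesssim q^2M^{-2\beta}.$$

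Moving one point of a pair to a free neighbouring position therefore changes $J$ by $O(q^2M^{-2\beta})$. Every pair reaches $\{v_0,v_1\}$ in at most $2M$ moves. Hence $J$ varies by $O(q^2M^{1-2\beta})$ over all pairs and tight triples. The left side of (9) now yields

$$\|F_{A'}-F_A\|\lesssim qM^{1/2-\beta} \tag{10}$$

for *every* pair $A'$ contained in a tight triple $A$.

A tight triple $A$ containing $v_j$ and $v_{j+1}$, with $j\ge1$, is linked to $\{v_0,v_1\}$ by five inclusions:

$$A\supset\{v_j,v_{j+1}\}\subset\{v_0,v_j,v_{j+1}\}\supset\{v_0,v_{j+1}\}\subset\{v_0,v_1,v_{j+1}\}\supset\{v_0,v_1\}.$$

For $j=0$ one inclusion suffices. Thus (10) holds for every tight $A$ with $A'=\{v_0,v_1\}$, and by symmetry with $A'=\{v_{M-1},v_M\}$.

Write $\chi=b_++b_-$ with fixed smooth functions supported in $B_3$, where $b_\pm(x)=0$ whenever $\pm x\cdot e\le-1/4$. Their norms are bounded uniformly in $\lambda\le1$. For a triple $A$ attaining $q$, (8) gives

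$$q=\langle F_{\{v_0,v_1\}}-F_A,b_+\rangle+\langle F_{\{v_{M-1},v_M\}}-F_A,b_-\rangle\lesssim qM^{1/2-\beta}.$$

Since $\beta>1/2$, this is impossible for large $M$.

*Case $\nu\le1/2$.* Here $s>1$ forces $d\ge2$. Take $N=L+1$ and a small $\epsilon$. Choose the probe cells so that every point of $B_1$ is within $\epsilon^2$ of $V$, however $V$ is selected.

Put $U=F_\emptyset+1$. For an $N$-subset $A$, the function $u_A=F_\emptyset-F_A$ agrees with $U$ on $A$. Equation (8) with $b=\chi$, Equation (9) and Lemma 9 give, respectively,

$$0<q_A\lesssim\|u_A\|,\qquad\|u_A\|^2\le q_A\max_AU,\qquad\max_AU\lesssim\|u_A\|.$$

Hence $q_A$, $\|u_A\|$ and $\max_AU$ are positive and within constant factors of each other. By the Hölder estimate of Lemma 9, there is $t_0>0$, independent of $\epsilon$, such that $\min_AU\ge\frac12\max_AU$ whenever $A$ has diameter at most $t_0$.

For small $\epsilon$, any two points of $V$ within distance $t_0/2$ belong to such a set $A$, and any two points of $V$ are joined by $O(1/t_0)$ steps of this length. Therefore

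$$U_0:=\min_VU>0,\qquad\max_VU\le KU_0,$$

with $K$ independent of $\epsilon$.

Let $x$ minimize $U(v)+8KU_0|v|^2$ over $V$. Comparison with a point near the origin gives $|x|^2\le1/8+\epsilon^4\le1/4$. Choose $a_l\in V$ within $\epsilon^2$ of $x+\epsilon e_l$, and put $A=\{x,a_1,\dots,a_L\}$. These points are distinct for small $\epsilon$. Minimality and $\sum_le_l=0$ imply

$$U(x)-\frac1L\sum_lU(a_l)\le8KU_0\Big(\frac1L\sum_l|a_l|^2-|x|^2\Big)\lesssim q_A\epsilon^2.$$

The left side equals $\langle u_A,\zeta\rangle$. Applying (8) to $b=\chi\zeta$ and then Lemma 10, we obtain constants $c,c'>0$ with

$$\langle u_A,\zeta\rangle=\sum_{v\in A}\alpha_v\zeta(v)+\langle u_A,(1-\chi)\zeta\rangle\ge q_A\big(c\,\epsilon^{2\nu}-c'\epsilon^2\big).$$

The two estimates are incompatible for small $\epsilon$. ■

Note that positivity of the dual variables on all subsets resembles the $n$-step property in linear complementarity (Pang and Chandrasekaran, 1985). The proposition excludes it even in the presence of arbitrary outside constraints, whose active set may change with $A$.

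### 4.2 The Lower Bound

A sample of size $n$ contains order $n$ clusters of the kind described in Proposition 11. Counting them gives a constant excess error.

**Theorem 12 (Lower bound for every prior)** *Let $s>1$ and $\sigma_0>0$. Suppose that on a cube $\Omega_0$ we have $p\le\bar p$ and $\rho\le g\le p-\rho$, with $\rho>0$. There are $c>0$ and $n_0$, depending only on $d,\nu,\sigma_0,\bar p,\rho$ and $\Omega_0$, such that for all $n\ge n_0$, all widths $\sigma\ge\sigma_0n^{-1/d}$ and all priors $f_0\in H$, the interpolating posterior with the Matérn kernel satisfies*

$$\mathbb ER(f_n)-R^*\ge c.$$

**Proof** Draw $n+1$ examples and put $\ell=\sigma_0n^{-1/d}$. For large $n$, the cube $\Omega_0$ contains at least $c_1n$ disjoint balls of radius $4\ell$. Fix one of them and rescale it to $B_4$. Up to a constant factor the norm becomes (4) with $\lambda=\ell/\sigma\le1$, so Proposition 11 applies.

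For a set $\mathcal I$ of $N$ probe cells, let $\mathcal E_{\mathcal I}$ be the event that the ball contains exactly one negative example in each anchor cell and in each cell of $\mathcal I$, and no other example. The number $k$ of examples involved does not depend on $\mathcal I$. An example is negative and falls in a given cell with probability at least $c_2/n$, and it falls in the ball with probability at most $c_3/n$. Hence

$$\Pr(\mathcal E_{\mathcal I})\ge\frac{(n+1)!}{(n+1-k)!}\Big(\frac{c_2}n\Big)^k\Big(1-\frac{c_3}n\Big)^{n+1-k}\ge c_4>0.$$

We now couple the conditional laws given these events. Draw $n+1-k$ examples conditioned to lie outside the ball. Independently, draw one example for every cell, conditioned to be negative and to lie in that cell. Discarding the probe examples outside $\mathcal I$ gives, up to order, a sample conditioned on $\mathcal E_{\mathcal I}$.

By Proposition 11, in almost every outcome of this coupling some $\mathcal I$ leaves a negative example in the ball that is not a support vector. If there are $P$ possible sets $\mathcal I$, one of them does so with probability at least $1/P$. The unconditioned sample therefore has such an example in the ball with probability at least $c_4/P$.

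Sum over the balls and use exchangeability. With probability at least $c_5>0$, example $n+1$ is negative, lies in $\Omega_0$ and is not a support vector. In that event $f_n(x_{n+1})\le-1$. The expected volume of $\{x\in\Omega_0:f_n(x)<0\}$ is thus at least $c_5/\bar p$, and (1) gives the result with $c=\rho c_5/\bar p$. ■

By conditioning, the theorem covers a prior, scaling and width learnt from any amount of separate data. Independence from the interpolated examples is necessary, since otherwise $f_0$ could itself be a consistent interpolant. Some restriction on the width is also necessary: for a fixed sample and a fixed smooth prior, $f_n-f_0$ tends to zero away from the examples as $\sigma\to0$.

**Corollary 13 (Dichotomy for Matérn kernels)** *Let $p$ vanish outside $[0,1]^d$. On that cube let $p$ and $g$ be continuous, with $|g|<p$ and $g\not\equiv0$. For a Matérn kernel of fixed width the following are equivalent:*

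1. *Some sequence of priors, independent of the interpolated examples, makes the interpolating posterior consistent.*
2. *Some sequence of multiples of the expectation prior does so.*
3. *The order satisfies $s\le1$.*

**Proof** Theorem 7 shows that 3 implies 2, and 2 clearly implies 1. After exchanging the labels if necessary, the hypotheses of Theorem 12 on $p$ and $g$ hold on a small cube. Hence 1 implies 3. ■

Note that the $i$th eigenvalue of the dyadic kernel is of order $i^{-2s/d}$, as is that of the Matérn kernel of order $s$ on a cube. For $s>1$ the first admits a consistent interpolating posterior and the second does not. Eigenvalue decay, which underlies the usual taxonomy of overfitting in kernel regression (Mallinar et al., 2022), therefore does not decide the question for prior SVMs.

## 5. Conclusions

We have determined, within the Matérn family, when a prior allows an SVM to fit noisy labels exactly and remain consistent. Up to Sobolev order one the expectation prior achieves this, even if it is a poor classifier itself. The support vectors are then asymptotically the mislabelled examples, and their number gives a bound that converges to the Bayes error. Above order one no prior achieves it, including priors that agree with the Bayes classifier. The dyadic kernels show that the positive behaviour is available in every dimension when the kernel obeys a maximum principle.

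The results are theoretical, and the constant in Theorem 12 is very small. That theorem bounds the expected error for priors independent of the interpolated examples, so it does not cover a scaling $\eta$ selected on those examples. Its proof uses compactly supported functions in the feature space, which leaves the Gaussian kernel open.

## Appendix A.

**Proof of Lemma 9** Let $k=\lfloor\nu\rfloor$, and let $T_k$ be the Taylor polynomial of degree $k$ of the exponential. Define the polynomial

$$P(x)=(2\pi)^{-d}\int_{|\xi|\le1}T_k(ix\cdot\xi)\,\hat u(\xi)\,d\xi.$$

By Fourier inversion, the supremum and the $\beta$-Hölder constant of $u-P$ on $B_4$ are bounded by a multiple of

$$\int\min(|\xi|^{k+1},|\xi|^\beta)\,|\hat u|\ \lesssim\ \|u\|\Big(\int\min(|\xi|^{k+1},|\xi|^\beta)^2\,|\xi|^{-2s}\,d\xi\Big)^{1/2}.$$

The last integral is finite because $\beta<\nu<k+1$, and it does not involve $\lambda$.

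Choose a finite subset of the interior of $B_4\setminus B_3$ on which no nonzero polynomial of degree at most $k$ vanishes identically. The coefficients of such polynomials are controlled by their values on this set, uniformly under small displacements of its points. Take small balls around these points as the anchor cells. At a zero of $u$ we have $|P|=|u-P|\lesssim\|u\|$. Hence the coefficients of $P$ are $O(\|u\|)$, and both estimates follow. ■

**Proof of Lemma 10** As a function of $z=x-x'$, the kernel of (4) is a constant times $\lambda^{-2\nu}(\lambda|z|)^\nu K_\nu(\lambda|z|)$, where $K_\nu$ is the modified Bessel function. For $0<\nu<1$, its standard expansions give, uniformly in $\lambda\le1$,

$$\kappa(0)-\kappa(z)=(c_\nu+o(1))|z|^{2\nu}\quad(z\to0),\qquad|\nabla^j\kappa(z)|\le c'_j|z|^{2\nu-j}e^{-\lambda|z|/2}\quad(j\ge1),$$

with $c_\nu>0$.

The average of $\ln|1-e^{i\vartheta}|$ over the circle is zero. By strict Jensen's inequality, the average of $|1-e^{i\vartheta}|^{2\nu}$ exceeds one. We may therefore take $e_1,\dots,e_L$ to be a regular polygon with $\Lambda:=\frac1L\sum_l|e_l-e_1|^{2\nu}>1$. As $\epsilon\to0$,

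$$\zeta(x)=(c_\nu+o(1))\,\epsilon^{2\nu},\qquad\zeta(a_l)=\big(c_\nu(\Lambda-1)+o(1)\big)\,\epsilon^{2\nu}.$$

This proves the first claim.

Since $|\frac1L\sum_la_l-x|\le\epsilon^2$, a second order Taylor expansion gives

$$|\nabla^j\zeta(z)|\lesssim\epsilon^2|z|^{2\nu-1-j}e^{-\lambda|z|/4}\qquad(|z|\ge2,\ 0\le j\le\lceil s\rceil).$$

Split $(1-\chi)\zeta$ by a smooth dyadic partition of unity into pieces $u_R(\cdot/R)$, with $R=2,4,8,\dots$ and $u_R$ supported in $\{1/2\le|z|\le2\}$. The derivatives of $u_R$ up to order $\lceil s\rceil$ are $O(\epsilon^2R^{2\nu-1}e^{-\lambda R/8})$. Displaying the parameter of (4) as a subscript, we have

$$\|u_R(\cdot/R)\|_\lambda=R^{-\nu}\|u_R\|_{\lambda R}\lesssim\epsilon^2R^{\nu-1}(1+\lambda R)^se^{-\lambda R/8}\lesssim\epsilon^2R^{\nu-1}.$$

The sum over $R$ converges because $\nu<1$, which proves the second claim. ■
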